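# The Sparsity Threshold of Gauss–Newton Training in Overparametrized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A large bias silences most neurons of a wide ReLU network and makes each training iteration cheap. Deng, Hu, Song, Weinstein and Zhuo [DHS+22] showed that the Gauss–Newton method tolerates this. For $m$ neurons and $n$ inputs with separation $\delta$, it halves the error in every iteration while about $m^{3/4}n^3/\delta$ neurons fire per input. We ask where this guarantee ends when $n$, $1/\delta$ and $m$ are polynomially related.

It ends at $n\sqrt m/\delta^2$ firing neurons. A polylogarithmic factor above this number, every iteration halves the error on every separated data set, in time nearly linear in the number of firing neuron–input pairs. Any polynomial factor below it, there is a data set on which the first iteration does essentially no better than the zero function. Without a bias, this puts the critical width at $n^2/\delta^4$, whereas earlier analyses of the method are quartic in $n$. The upper bound comes from a new perturbation lemma for the Jacobian. The lower bound comes from an oscillating label vector on a lattice.

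## 1 Introduction

The time needed to train a network is the number of iterations times the cost per iteration (CPI). Second-order methods reduce the first factor. On a wide two-layer network, Gauss–Newton reaches error $\epsilon$ in $O(\log(1/\epsilon))$ iterations [ZMG19, CGH+19, BPSW21]. For ReLU and general data these analyses ask for width about $n^4/\lambda^4$, where $\lambda$ is the least eigenvalue of the neural tangent kernel (NTK).

Sparse activation reduces the second factor. If a neuron fires only when $\langle w,x\rangle\ge b$, then at initialization an input activates
$$k:=m\cdot\Pr[\mathcal N(0,1)\ge b]$$
neurons on average, and the other neurons get no gradient from it. Gradient descent is known to converge with $k\approx m^{4/5}$ [SYZ21, ALS+23] and with $k\approx m^{3/4}$ [YJZ+24].

The work [DHS+22] combines the two ideas and obtains CPI $\widetilde O(m^{1-\alpha}nd+n^3)$. Its Theorem G.2 gives sparsity $m^{0.76}$ once $m$ exceeds roughly $n^{300}\delta^{-100}$. When $m=\mathrm{poly}(n)$, every power of $n$ or $1/\delta$ in such a condition changes the exponent $\alpha$. This raises a question about the iteration itself:

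*As a function of $m$, $n$ and $\delta$ together, how few neurons can fire before a Gauss–Newton step stops halving the error?*

**Theorem 1.1 (Main result, informal).** *Fix $\nu,\mu>0$ and $\gamma\in(0,1)$. Consider data sets with at most $n=m^\nu$ unit inputs, separation at least $\delta=m^{-\mu}$, and labels in $[-1,1]$. Choose the bias so that $k=m^\gamma$, and let*
$$\gamma^*:=\tfrac12+\nu+2\mu .$$

- *If $\gamma>\gamma^*$, then on every such data set, with high probability, every Gauss–Newton iteration halves the error. Initialization takes $O(mnd)$ time and the CPI is $\widetilde O(m^\gamma nd)$.*
- *If $\gamma<\gamma^*$, then on some such data set, with high probability, the first iteration leaves a $1-o(1)$ fraction of the error.*

*For $b=0$, the corresponding threshold is the width $m=n^2/\delta^4$.*

**Remark 1.2.** The table compares guarantees, with logarithms omitted. Here $\lambda_0=\lambda e^{b^2/2}$, which is $O(\delta)$ whenever two inputs are at distance $\delta$.

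| Reference | Method | Firing neurons per input | Least width covered |
|---|---|---|---|
| [DHS+22] | Gauss–Newton | $m^{3/4}n^3/\delta$ | $n^{12}/\delta^4$ |
| [YJZ+24] | gradient descent, trained biases | $\max\{m^{3/4},\,n^2\sqrt m/\lambda_0^2\}$ | $n^4/\lambda_0^4$ |
| Theorem 4.1, Corollary 4.5 | Gauss–Newton, gradient descent | $n\sqrt m/\delta^2$ | $n^2/\delta^4$ |

For $b=0$, gradient descent is known to converge at widths well below quartic in other settings. These use additional assumptions on the data [SY19, OS20, Raz22], a trained output layer [Ngu21], or a coupled initialization [MOSW22]. Our theorem uses independent initialization, trains only the hidden layer, and assumes only separation.

**Key Insight: A Neuron May Move as Far as the Data Are Separated.** The usual analysis keeps the Jacobian stable by confining every neuron to distance about $\lambda_0/n$ from its starting point. We show that distance $\delta/\mathrm{polylog}(m)$ is harmless, provided the total squared movement is as small as Gauss–Newton makes it. This radius is also the true limit. On a lattice, oscillating labels are visible only to a few neurons, and a longer step carries those neurons past the positions where they help.

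**Roadmap.** Section 2 sets up the model and Section 3 outlines the proofs. Section 4 proves convergence, Section 5 bounds the running time, and Section 6 proves the lower bound. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_A^2=v^\top Av$. Logarithms are natural. The letters $C,c$ denote positive absolute constants, and $m$ is always sufficiently large.

Let $Z\sim\mathcal N(0,1)$ and $b\ge0$. Put
$$p=\Pr[Z\ge b],\qquad q=e^{-b^2/2}/\sqrt{2\pi},\qquad k=mp.$$
The standard bounds on the Mills ratio give $p/2\le q\le(1+b)p$.

### 2.2 A Frequency Cutoff

Let $\hat g(t)=\int g(z)e^{-\mathrm itz}\,dz$ and $\mathrm{sinc}(z)=\sin(z)/z$. Define
$$\psi(z)=\frac{\sin(3z/2)}{\pi z}\prod_{j\ge1}\mathrm{sinc}\Big(\frac z{6j^{3/2}}\Big).$$
Then $\hat\psi$ is the convolution of $\mathbf 1_{[-3/2,3/2]}$ with a probability measure on $[-1/2,1/2]$. Hence $0\le\hat\psi\le1$, with $\hat\psi=1$ on $[-1,1]$ and $\hat\psi=0$ outside $[-2,2]$. At least $\lfloor(|z|/12)^{2/3}\rfloor$ factors of the product have modulus at most $1/2$, so $|\psi(z)|\le Ce^{-\sqrt{|z|}}$.

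For a function $g$ and $L>0$, the *low part* and *high part* of $g$ are
$$g^{<L}=g*\big(L\psi(L\,\cdot)\big),\qquad g^{>L}=g-g^{<L}.$$

### 2.3 Model Formalization

**Definition 2.1 (Network).** Let $\phi(z)=\max\{z-b,0\}$ and $\sigma=\mathbf 1_{[b,\infty)}$. The network is
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\phi(\langle w_r,x\rangle).$$
The initial weights $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are independent. Only $W$ is trained.

**Definition 2.2 (Separated data).** The inputs $x_1,\dots,x_n$ are unit vectors, and the labels satisfy $|y_i|\le1$. For $\delta\in(0,1]$, the data are *$\delta$-separated* if $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$.

Let $J_W\in\mathbb R^{n\times md}$ be the Jacobian, whose $(i,r)$ block is $m^{-1/2}a_r\sigma(\langle w_r,x_i\rangle)x_i^\top$. At time $t$, let $f_t\in\mathbb R^n$ be the predictions, and put $e_t=f_t-y$, $J_t=J_{W_t}$ and $G_t=J_tJ_t^\top$.

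**Definition 2.3 (Gauss–Newton iteration).** Set $W_{t+1}=W_t-J_t^\top g_t$, where $g_t$ is any vector with
$$\|G_tg_t-e_t\|\le\frac{\|e_t\|}{6\sqrt n}.$$

This includes exact solves and the relative tolerance $\frac16\sqrt{\lambda/n}$ of [DHS+22]. Both of our bounds hold for every such choice of $g_t$.

### 2.4 Neural Tangent Kernel

The shifted NTK is
$$K_{ij}=\langle x_i,x_j\rangle\,\mathbb E_{w\sim\mathcal N(0,I)}[\sigma(\langle w,x_i\rangle)\sigma(\langle w,x_j\rangle)],\qquad\lambda=\lambda_{\min}(K).$$
For $M\le m$, let $G^{(M)}$ be the same matrix with the expectation replaced by the average over $w_1(0),\dots,w_M(0)$. Thus $G^{(m)}=G_0$.

For $\xi\in\mathbb R^n$ define
$$F_\xi(w)=\sum_i\xi_i\,\sigma(\langle w,x_i\rangle)\,x_i .$$
The $r$-th block of $J_W^\top\xi$ is $a_rF_\xi(w_r)/\sqrt m$, and $\xi^\top K\xi=\mathbb E\|F_\xi(w)\|^2$. Replacing $\sigma$ by $\sigma^{<L}$ or $\sigma^{>L}$ defines $F_\xi^{<L}$ and $F_\xi^{>L}$.

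From now on the data are $\delta$-separated and $n,1/\delta,1/p\le m$. These inequalities hold in the setting of each theorem, and they imply $b\le\sqrt{2\log m}$. Our basic frequency is
$$\Lambda:=\delta^{-1}\log^2m .$$

## 3 Technical Overview

**Counting flips by frequency.** A neuron that moves by $\tau$ can flip on $x_i$ only if its initial preactivation lies in $[b-\tau,b+\tau]$. These $n$ events can be strongly correlated, which costs earlier proofs a factor of $n$. We split the indicator of the interval at frequency $\Lambda$.

- The high parts for different inputs are almost orthogonal, so they cost no factor of $n$.
- The low part is at most $C\Lambda\tau$ everywhere. It does cost a factor of $n$, but it enters as $\tau^2$, so it can be charged to the mean squared movement.

Along the Gauss–Newton trajectory, both terms become critical at $k\approx n\sqrt m/\delta^2$. The split is in the spirit of the high–low method of incidence geometry [GSW19]. The induction around it follows [ZMG19, BPSW21, DHS+22].

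**A hard data set.** We place a grid in a tiny spherical cap, and choose labels that alternate along one axis under a smooth envelope. A neuron sees these labels only if its boundary crosses the cap in a direction that resonates with the grid. About a $\delta/n$ fraction of the firing neurons do so. Gauss–Newton assigns them nearly the whole step and moves each by up to $n\sqrt m/(k\delta)$. However, a neuron's correlation with the labels stops growing after a move of about $\delta$. The construction borrows from Knapp's wave packet example in Fourier restriction theory and from the Fourier approach to discrepancy [BC87].

## 4 Convergence Analysis

This section proves the first half of Theorem 1.1. The lemmas are proved in Appendices B and C.

**Theorem 4.1 (Formal version of Theorem 1.1, the convergence part).** *Suppose that*
$$k\ \ge\ \frac{n\sqrt m\,\log^5m}{\delta^2}.\tag{1}$$
*With probability at least $1-1/m$, the Gauss–Newton iterates satisfy $\|e_{t+1}\|\le\frac12\|e_t\|$ for all $t\ge0$. Moreover, every neuron that ever fires on $x_i$ belongs to*
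$$\mathcal C_i:=\{r:\langle w_r(0),x_i\rangle\ge b-1/\Lambda\},$$
*and $|\mathcal C_i|\le2k$.*

**The kernel at initialization.** We need an eigenvalue bound without the factor $n^{-2}$ of [OS20, SYZ21]. For $b=0$, bounds of this type are known [PSG20]. We include a short proof that allows a growing bias.

**Lemma 4.2.** *There is an absolute constant $c_0>0$ such that $\lambda\ge2\lambda_*$, where $\lambda_*:=c_0q/\Lambda$. If $n\log m\le M\lambda$, then with probability at least $1-m^{-3}$,*
$$\|K^{-1/2}G^{(M)}K^{-1/2}-I\|\le C\sqrt{n\log m/(M\lambda)}.$$

**The Jacobian under large moves.** The next lemma is the main new tool. Its first term has no factor of $n$.

**Lemma 4.3 (Perturbation lemma).** *With probability at least $1-m^{-2}$, every $W$ with $R:=\max_r\|w_r-w_r(0)\|\le1/\Lambda$ satisfies*
$$\|J_W-J_0\|^2\le C\Big(qR+\frac{n\Lambda^2}m\|W-W_0\|_F^2+\frac{n\log^2m}m\Big).$$

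**Induction.** Put $E_0=4\sqrt{n\log m}$ and $R_0=6\sqrt{n/m}\,E_0/\lambda_*$. The iterates will stay in the convex set
$$\mathcal B=\Big\{W:\ \max_r\|w_r-w_r(0)\|\le R_0,\quad\|W-W_0\|_F\le6E_0/\sqrt{\lambda_*}\Big\}.$$

**Lemma 4.4.** *Assume (1). With probability at least $1-1/m$, the following all hold.*

1. *$\|e_0\|\le E_0$, $R_0\le1/\Lambda$, and $|\mathcal C_i|\le2k$ for every $i$.*
2. *Both $G_0$ and $P:=G^{(\lceil m/n\rceil)}$ lie between $0.99K$ and $1.01K$.*
3. *Every $W\in\mathcal B$ has $\|J_W-J_0\|\le0.1\sqrt{\lambda_*}$, and hence $\|J_W^\top\xi\|\ge0.9\sqrt{\lambda_*}\|\xi\|$ for all $\xi$.*

*Proof of Theorem 4.1.* Work on the event of Lemma 4.4. Suppose that $W_s\in\mathcal B$ and $\|e_s\|\le2^{-s}E_0$ for all $s\le t$. Since $\|G_sg_s\|\le\frac76\|e_s\|$, part 3 gives
$$\|J_s^\top g_s\|\le1.3\,\|e_s\|/\sqrt{\lambda_*},\qquad\|g_s\|\le1.5\,\|e_s\|/\lambda_*.$$
Step $s$ moves each neuron by at most $\sqrt{n/m}\,\|g_s\|$. Summing the two geometric series shows that $W_{t+1}\in\mathcal B$.

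Let $\bar J$ be the average of $J_W$ over the segment from $W_t$ to $W_{t+1}$. Then
$$\begin{aligned}\|e_{t+1}\|&=\|e_t-\bar JJ_t^\top g_t\|\\&\le\|e_t-G_tg_t\|+\|\bar J-J_t\|\,\|J_t^\top g_t\|\\&\le(\tfrac16+0.2\cdot1.3)\|e_t\|\le\tfrac12\|e_t\|,\end{aligned}$$
where the first step integrates along the segment, the second is the triangle inequality, and the third uses part 3 and the convexity of $\mathcal B$. This closes the induction. The claim about $\mathcal C_i$ follows from part 1. ∎

The same region also contains the gradient descent trajectory. Appendix C gives the proof.

**Corollary 4.5.** *Assume (1). With probability at least $1-1/m$, the iteration $W_{t+1}=W_t-J_t^\top e_t/(2np)$ has the same sparsity and satisfies $\|e_{t+1}\|^2\le\big(1-c\delta/(n\log^2m)\big)\|e_t\|^2$ for all $t$.*

## 5 Running Time Analysis

Theorem 4.1 lets us replace the search trees of [DHS+22] by the fixed lists $\mathcal C_i$. We solve the regression by preconditioned iteration, as in [BPSW21], with one preconditioner for the whole run.

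> **Algorithm 1.**
>
> *Initialization.* Draw $W_0$ and $a$. Compute the lists $\mathcal C_i$, the matrix $P$, and $P^{-1}$.
>
> For $t=0,1,\dots$:
>
> *Step 1 (forward pass).* Compute $\langle w_r(t),x_i\rangle$ for $r\in\mathcal C_i$. This determines $e_t$ and $J_t$.
>
> *Step 2 (iterative regression).* Starting from $g=0$, repeat $g\leftarrow g+P^{-1}(e_t-J_tJ_t^\top g)$ for $C\log m$ rounds.
>
> *Step 3 (weight update).* Set $W_{t+1}=W_t-J_t^\top g$.

**Theorem 5.1 (Formal version of Theorem 1.1, the running time part).** *On the event of Lemma 4.4, Algorithm 1 performs the iteration of Definition 2.3. Initialization takes $O(mnd)$ arithmetic operations, and the CPI is $O(knd\log m)$.*

*Proof.* Condition (1) and $k\le m$ give $n\le\sqrt m\le k$. The lists cost $O(mnd)$. Forming $P$ costs $O(n^2\cdot m/n+n^2d)$, and inverting it costs $O(n^3)$. All three are $O(mnd)$.

Parts 2 and 3 of Lemma 4.4 give $0.81G_0\preceq G_t\preceq1.21G_0$, so $\frac12P\preceq G_t\preceq\frac32P$. Each round of Step 2 therefore halves $\|e_t-G_tg\|_{P^{-1}}$. The condition number of $P$ is $O(np/\lambda)=\mathrm{poly}(m)$, so $C\log m$ rounds reach the required tolerance.

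The matrix $J_t$ has at most $2nk$ nonzero blocks. Hence Step 1, Step 3 and each round of Step 2 cost $O(knd+n^2)=O(knd)$. ∎

## 6 Lower Bound

This section proves the second half of Theorem 1.1. The lemmas are proved in Appendix D.

**Theorem 6.1 (Formal version of Theorem 1.1, the lower bound part).** *Fix $\nu,\mu>0$ and $\gamma\in(0,1]$ with $\gamma<\frac12+\nu+2\mu$. Let $b=b(m)\ge0$ satisfy $k=m^{\gamma+o(1)}$. There are $m^{-\mu}$-separated data sets, of constant dimension and with at most $m^\nu$ points and $y\neq0$, on which with probability $1-o(1)$*
$$\|f_1-y\|\ge(1-o(1))\|y\|.$$
*If $\gamma<1$, then $\|e_1\|\ge(1-o(1))\|e_0\|$ with probability $1-o(1)$. If $b=0$, then $\|e_1\|>\frac12\|e_0\|$ with probability bounded away from zero.*

Here and in Appendix D, constants may depend on $\nu,\mu,\gamma$. We write $A\lessapprox B$ for $A\le m^{o(1)}B$, and $A\approx B$ when this holds in both directions.

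**Parameters.** Decreasing $\nu$ and $\mu$ only strengthens the claim.

- If $\gamma>1/2$, scale both down by a common factor until $\eta:=\frac12+\nu+2\mu-\gamma$ lies in $(0,\min\{\nu,\mu\}/10]$.
- If $\gamma\le1/2$, decrease them until $2\nu+4\mu\le\gamma$, and put $\eta=\min\{\nu,\mu\}/10$.

The size of the labels will be $Y:=m^{\gamma+\eta-1/2-\nu-2\mu}\le1$, which equals $1$ in the first case. Set
$$\delta=m^{-\mu},\quad h=2\delta,\quad D=\lceil10\nu/\eta\rceil,\quad N=\lfloor m^{\nu/D}/3\rfloor,\quad n=(2N+1)^D .$$
Then $n\le m^\nu$, $n\approx m^\nu$ and $N\le m^{\eta/10}$. In both cases $2\nu+4\mu\le\gamma+2\eta$. Consequently
$$Y\approx\frac{m^\eta k\delta^2}{n\sqrt m},\qquad p\lessapprox Y^2,\qquad\frac n{k\delta}\lessapprox m^{-2\eta}.\tag{2}$$

**The inputs.** For $\theta\in\mathbb R^D$, let $\ell(\theta)=1+\|\theta\|^2/4$ and
$$x(\theta)=\frac{(1-\|\theta\|^2/4,\ \theta)}{\ell(\theta)}.$$
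This is inverse stereographic projection. It satisfies $\|x(\theta)\|=1$ and
$$\|x(\theta)-x(\theta')\|=\frac{\|\theta-\theta'\|}{\sqrt{\ell(\theta)\ell(\theta')}}.\tag{3}$$
The inputs are $x_j=x(hj)$ for $j\in\{-N,\dots,N\}^D$. They lie within $\sqrt D\,Nh=o(1)$ of $x_0=(1,0)$, and they are $\delta$-separated by (3).

Fix a nonzero smooth function $\chi:\mathbb R^D\to[0,1]$ with compact support in $(-1,1)^D$. Put
$$u_j=(-1)^{j_1}\chi(j/N),\qquad\text{so that}\quad\|u\|^2=\Theta(n).$$

**Few directions resonate.** Write a weight as $w=(w^0,\omega)\in\mathbb R\times\mathbb R^D$, and let $\mathbf e$ be the first basis vector of $\mathbb R^D$. The first resonant frequency of $\omega$ is
$$S(\omega)=\inf\{s\ge0:\ \mathrm{dist}(s\omega+\pi\mathbf e,\,2\pi\mathbb Z^D)\le N^{1/D-1}\}.$$

**Lemma 6.2.**

1. *$\|\sum_ju_jx_j\|\le m^{-100}$.*
2. *If $\|w\|\le\log m$, $\|w'-w\|\le m^{2\eta}\delta$ and $0<T\le\min\{S(\omega)/2,\,m^{2\eta}\}$, then $\|F_u^{<T/h}(w')\|\le m^{-50}$.*
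3. *For $\omega\sim\mathcal N(0,I_D)$, we have $\mathbb E\big[S(\omega)^{-1}\mathbf 1\{\|\omega\|\le\log m,\ S(\omega)\le2m^{2\eta}\}\big]\lessapprox N^2/n$.*

**The labels.** The vector $u$ is almost an eigenvector of the kernel.

**Lemma 6.3.** *There is a constant $c_D>0$ such that $\lambda_1:=c_Dqh$ satisfies $\|Ku-\lambda_1u\|_\infty=o(\lambda_1)$.*

We choose the labels
$$y:=\frac Y{2\lambda_1}Ku .$$
Then $\|y-Yu/2\|_\infty=o(Y)$, so $|y_j|\le1$. Also put
$$\kappa=\frac Y{2\lambda_1\sqrt m},\qquad\mathcal E=m^{-2\eta}\,\frac{Y^2n}{\lambda_1}.$$
Since $\lambda_1\approx p\delta$, the first relation in (2) gives
$$\kappa n\approx m^\eta\delta,\qquad\sqrt{\lambda_1n\mathcal E}\ \approx\ \frac{n\mathcal E}{\sqrt m\,\delta}\ \approx\ \frac{k\delta^2}{\sqrt m}\ \approx\ m^{-\eta}Yn.\tag{4}$$

**The first step.** These labels make the step explicit up to a small error.

**Lemma 6.4.** *With probability $1-o(1)$, we have $G_0\preceq2K$, $\|f_0\|^2\lessapprox np$ and $\langle u,f_0\rangle=o(Yn)$, and*
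$$v_r:=w_r(1)-w_r(0)=a_r\kappa F_u(w_r(0))+\epsilon_r,\qquad\sum_r\|\epsilon_r\|^2\lessapprox\mathcal E.$$

*Proof of Theorem 6.1.* All estimates below hold with probability $1-o(1)$. We may assume that $\|w_r(0)\|\le\log m$ for all $r$. Let $\Psi(w)=\sum_ju_j\phi(\langle w,x_j\rangle)$, so that
$$\langle u,f_1-f_0\rangle=\frac1{\sqrt m}\sum_ra_r\big(\Psi(w_r(1))-\Psi(w_r(0))\big).\tag{5}$$
We show that this sum is $o(Yn)$.

Put $\varrho=\sqrt D\,Nh\log m$ and write $w_r(0)=(w_r^0,\omega_r)$. Call neuron $r$ *resonant* if
$$|w_r^0-b|\le\varrho,\qquad S(\omega_r)\le2m^{2\eta},\qquad\|v_r\|\le m^{2\eta}\delta .$$

*Resonant neurons.* For such a neuron, split $\phi$ at frequency $L=S(\omega_r)/(2h)$, and split $\Psi$ accordingly. The low part of $\Psi$ has gradient $F_u^{<L}$, which is at most $m^{-50}$ along the step by Lemma 6.2(2). Since $\phi$ is $1$-Lipschitz, $|\phi^{>L}|\le C/L$. Hence
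$$|\Psi(w_r(1))-\Psi(w_r(0))|\le Cnh/S(\omega_r).$$
The event $|w_r^0-b|\le\varrho$ has probability $O(q\varrho)$ and is independent of $\omega_r$. By Lemma 6.2(3), Markov's inequality and (4), the resonant neurons contribute to (5) an amount
$$\lessapprox\ \sqrt m\cdot q\varrho\cdot nh\cdot\frac{N^2}n\ \approx\ \frac{N^3k\delta^2}{\sqrt m}\ \approx\ N^3m^{-\eta}Yn.$$
This is $o(Yn)$ because $N\le m^{\eta/10}$.

*The other neurons move little in total.* Now let $L=m^{2\eta}/h\ge\Lambda$. A neuron can fail to be resonant in three ways.

- If $|w_r^0-b|>\varrho$, it fires on all inputs or on none. Then $\|F_u(w_r(0))\|\le m^{-100}$ by Lemma 6.2(1).
- If $S(\omega_r)>2m^{2\eta}$, then $\|F_u(w_r(0))\|\le\|F_u^{>L}(w_r(0))\|+m^{-50}$ by Lemma 6.2(2).
- If $\|v_r\|>m^{2\eta}\delta$, then $\|v_r\|\le2\|\epsilon_r\|$, because $\kappa\|F_u\|\le\kappa n\approx m^\eta\delta$.

By Lemma A.4, the expectation of $\kappa^2\sum_r\|F_u^{>L}(w_r(0))\|^2$ is at most $C\kappa^2mqn/L=O(\mathcal E)$. Together with Lemma 6.4, this gives
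$$\sum_{r\text{ not resonant}}\|v_r\|^2\lessapprox\mathcal E .$$

*Their contribution is small.* The function $\Psi$ is $n$-Lipschitz. So the nonresonant neurons with $\|v_r\|>1/\Lambda$ contribute to (5) at most
$$\frac{n\Lambda}{\sqrt m}\sum_{r\text{ not resonant}}\|v_r\|^2\ \lessapprox\ \frac{n\mathcal E}{\sqrt m\,\delta}.$$
For the remaining neurons, let $W'$ be obtained from $W_0$ by moving only those neurons. Lemma 4.3 and (2) give $\|J_W-J_0\|^2\lessapprox\lambda_1+n\mathcal E/(m\delta^2)$ on the segment from $W_0$ to $W'$. Also $\|J_0^\top u\|^2\le2u^\top Ku=O(\lambda_1n)$. Their contribution is therefore at most
$$\Big(\|J_0^\top u\|+\|u\|\sup_W\|J_W-J_0\|\Big)\|W'-W_0\|_F\ \lessapprox\ \sqrt{\lambda_1n\mathcal E}+\frac{n\mathcal E}{\sqrt m\,\delta}.$$
Both contributions are $o(Yn)$ by (4).

*Combination.* With Lemma 6.4, we have shown that $\langle u,f_1\rangle=o(Yn)$. Hence
$$\|f_1-y\|\ge\frac{\langle u,y-f_1\rangle}{\|u\|}=(1-o(1))\frac Y2\|u\|=(1-o(1))\|y\|.$$
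If $\gamma<1$, our parameters give $p\le m^{-c}Y^2$ for some $c>0$. Then $\|f_0\|=o(\|y\|)$, so $\|e_0\|=(1+o(1))\|y\|$.

If $b=0$, then $Y=1$, and (8) in Appendix D gives $\|f_0\|\le\sqrt n\,(|f(W_0,x_0)|+o(1))$. By the central limit theorem, $f(W_0,x_0)$ tends in law to $\mathcal N(0,1/2)$. So $\|f_0\|\le\|y\|/2$ with probability bounded away from zero, and then $\|e_1\|\ge(\frac23-o(1))\|e_0\|$. ∎

## 7 Conclusion

For every polynomial relation among $m$, $n$ and $1/\delta$, the halving guarantee of Gauss–Newton holds down to $n\sqrt m/\delta^2$ firing neurons per input and no further, up to factors $m^{o(1)}$. In the notation of [DHS+22], every speedup exponent $\alpha<\frac12-\nu-2\mu$ is attainable.

The lower bound concerns this guarantee for this iteration. It does not exclude convergence after a bad first step, and it does not apply to damped steps or to other algorithms. It also uses a polynomially small $\delta$, so we make no optimality claim for constant separation. The hard instance works by concentrating the step on a few neurons. It would be interesting to know whether limiting each neuron's movement lowers the threshold.

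# Appendix

**Roadmap.** Appendix A collects probability and Fourier tools. Appendix B proves Lemmas 4.2 and 4.3. Appendix C proves Lemma 4.4 and Corollary 4.5. Appendix D proves the lemmas of Section 6.

## A Preliminary

We use two standard consequences of the matrix Chernoff bound.

**Lemma A.1 (from Theorem 1.1 in [Tro12]).** *Let $A$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $B$, where $n\le m$. Each of the following holds with probability at least $1-m^{-3}$.*

1. *$\|A\|\le C(\|\mathbb EA\|+B\log m)$.*
2. *$\|A-I\|\le C\sqrt{B\log m}$, provided $\mathbb EA=I$ and $B\log m\le1$.*

Separation enters the upper bound only through the next lemma.

**Lemma A.2 (High frequencies decorrelate).** *Let $g$ be bounded and integrable with $\hat g=0$ on $[-\Lambda,\Lambda]$, and let $\tilde g$ be bounded. For $i\ne j$ and $w\sim\mathcal N(0,I)$,*
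$$\big|\mathbb E[\tilde g(\langle w,x_i\rangle)\,g(\langle w,x_j\rangle)]\big|\le m^{-10}\|\tilde g\|_\infty\|g\|_1 .$$

*Proof.* Given $\langle w,x_i\rangle$, the variable $\langle w,x_j\rangle$ is normal with variance $1-\langle x_i,x_j\rangle^2\ge\delta^2/2$. By Fourier inversion of its density, the conditional expectation of $g(\langle w,x_j\rangle)$ has modulus at most
$$\frac{\|g\|_1}{2\pi}\int_{|t|>\Lambda}e^{-\delta^2t^2/4}\,dt\le\frac{\|g\|_1}\delta\,e^{-(\log m)^4/4}\le m^{-10}\|g\|_1.\qquad∎$$

**Lemma A.3 (Averages near the threshold).** *Let $g$ be a fixed function with $|g(s)|\le Ce^{-\sqrt{|s|}/2}$. Uniformly over $L\ge\Lambda$,*
$$\mathbb E\,g(L(Z-b))=\frac qL\Big(\int g+o(1)\Big).$$

*Proof.* The expectation equals
$$\frac qL\int g(s)\exp\Big(-\frac{bs}L-\frac{s^2}{2L^2}\Big)\,ds .$$
The exponent is at most $b|s|/L$ and at most $b^2/2$. It is therefore at most their geometric mean $\sqrt{b^3|s|/(2L)}$. Since $b^3/L=o(1)$, this is at most $\sqrt{|s|}/4$. The exponent tends to $0$ for each $s$, so dominated convergence applies. ∎

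**Lemma A.4.** *For $L\ge\Lambda$ and $\xi\in\mathbb R^n$,*
$$\mathbb E\|F_\xi^{>L}(w)\|^2\le C\frac qL\|\xi\|^2,\qquad\mathbb E\langle F_\xi(w),F_\xi^{>L}(w)\rangle\ge c\,\frac qL\|\xi\|^2 .$$

*Proof.* Almost everywhere $\sigma^{>L}(z)=\zeta(L(z-b))$, where $\zeta$ is the odd function with $\zeta(s)=\int_s^\infty\psi$ for $s>0$. We have $|\zeta(s)|\le Ce^{-\sqrt{|s|}/2}$ and $\hat\zeta(t)=(1-\hat\psi(t))/(\mathrm it)$. So Lemma A.2 applies to $\sigma^{>L}$, whose $L^1$ norm is $O(1/L)$.

Expand both expectations over pairs $(i,j)$. In each, the terms with $i\ne j$ total at most $Cm^{-10}n\|\xi\|^2/L=o(q/L)\|\xi\|^2$. By Lemma A.3, the diagonal terms total $\frac qL\|\xi\|^2$ times $\int\zeta^2+o(1)$ and $\int_0^\infty\zeta+o(1)$, respectively. Finally,
$$\int_0^\infty\zeta=\frac12\int|s|\psi(s)\,ds=\frac1{2\pi}\int\frac{1-\hat\psi(t)}{t^2}\,dt>0,$$
where the second step uses $|s|=\frac1\pi\int(1-\cos ts)\,t^{-2}\,dt$. ∎

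## B More Details about Convergence Analysis

### B.1 Proof of Lemma 4.2

Cauchy–Schwarz and Lemma A.4 give
$$\xi^\top K\xi=\mathbb E\|F_\xi\|^2\ge\frac{\big(\mathbb E\langle F_\xi,F_\xi^{>\Lambda}\rangle\big)^2}{\mathbb E\|F_\xi^{>\Lambda}\|^2}\ge c\,\frac q\Lambda\|\xi\|^2 .$$
The matrix $G^{(M)}$ is an average of $M$ independent positive semidefinite matrices, each with mean $K$ and trace at most $n$. Conjugate by $K^{-1/2}$ and apply Lemma A.1(2) with $B=n/(M\lambda)$. ∎

### B.2 Proof of Lemma 4.3

Let $\mathcal T=\{2^{-l}/\Lambda:0\le l\le\lceil\log_2m\rceil\}$. For $\tau\in\mathcal T$, let $I_\tau=\mathbf 1_{[b-\tau,b+\tau]}$. Since $\tau\Lambda\le1$, the decay of $\psi$ gives
$$|I_\tau^{<\Lambda}(z)|\le C\Lambda\tau\,e^{-\sqrt{\Lambda|z-b|}}.\tag{6}$$
The high part satisfies $\|I_\tau^{>\Lambda}\|_\infty\le C$ and $\|I_\tau^{>\Lambda}\|_1\le C\tau$, and its Fourier transform vanishes on $[-\Lambda,\Lambda]$. Moreover,
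$$\mathbb E\,I_\tau^{>\Lambda}(Z)^2\le2\,\mathbb EI_\tau(Z)+2\,\mathbb EI_\tau^{<\Lambda}(Z)^2\le Cq\tau+C\Lambda^2\tau^2\cdot\frac q\Lambda\le Cq\tau,$$
where the second step uses $b\tau\le1$, (6) and Lemma A.3.

Define $V_{\tau,r}=\big(I_\tau^{>\Lambda}(\langle w_r(0),x_i\rangle)\big)_{i\le n}\in\mathbb R^n$. Then $\|V_{\tau,r}\|^2\le Cn$. By Lemma A.2,
$$\|\mathbb E\,V_{\tau,r}V_{\tau,r}^\top\|\le Cq\tau+Cnm^{-10}\tau\le Cq\tau .$$
Lemma A.1(1) and a union bound show that, with probability at least $1-m^{-2}$,
$$\Big\|\frac1m\sum_rV_{\tau,r}V_{\tau,r}^\top\Big\|\le C\Big(q\tau+\frac{n\log m}m\Big)\qquad\text{for all }\tau\in\mathcal T.\tag{7}$$

The rest of the argument is deterministic. Fix $W$ as in the lemma and a unit vector $\xi$, and let $|\xi|$ be the vector of its absolute values. Put $\rho_r=\|w_r-w_r(0)\|$, and let $\tau_r$ be the least element of $\mathcal T$ with $\tau_r\ge\rho_r$. Then $\tau_r\le2\rho_r+1/(m\Lambda)$.

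Neuron $r$ can flip on $x_i$ only if $I_{\tau_r}(\langle w_r(0),x_i\rangle)=1$. Therefore
$$\|F_\xi(w_r)-F_\xi(w_r(0))\|\le\sum_i|\xi_i|\,I_{\tau_r}(\langle w_r(0),x_i\rangle)\le\langle|\xi|,V_{\tau_r,r}\rangle+C\sqrt n\,\Lambda\tau_r,$$
where the second step splits $I_{\tau_r}$ and applies (6). Squaring and averaging over $r$,
$$\begin{aligned}\|(J_W-J_0)^\top\xi\|^2&\le2\sum_{\substack{\tau\in\mathcal T\\\tau\le2R+1/(m\Lambda)}}\frac1m\sum_{r=1}^m\langle|\xi|,V_{\tau,r}\rangle^2+\frac{Cn\Lambda^2}m\sum_r\tau_r^2\\&\le C\Big(qR+\frac{n\log^2m}m+\frac{n\Lambda^2}m\|W-W_0\|_F^2\Big).\end{aligned}$$
The first step enlarges the sum over $\{r:\tau_r=\tau\}$ to all $r$. The second uses (7) and sums a geometric series with $O(\log m)$ terms. ∎

## C Induction

### C.1 Proof of Lemma 4.4

*Part 1.* Since $0\le\phi(Z)\le|Z|$, we have $\mathbb Ee^{sa_r\phi(Z)}\le\mathbb E\cosh(sZ)=e^{s^2/2}$. So $\|f_0\|_\infty\le3\sqrt{\log m}$ except with probability $2nm^{-9/2}$, and then $\|e_0\|\le E_0$.

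By (1) and $q\ge p/2$,
$$\Lambda R_0\le\frac{Cn\sqrt m\,\log^{9/2}m}{k\delta^2}\le\frac C{\sqrt{\log m}}=o(1).$$
Also $\mathbb E|\mathcal C_i|\le k+Cmq/\Lambda=(1+o(1))k$. By the Chernoff bound, all $|\mathcal C_i|\le2k$ except with probability $ne^{-ck}$.

*Part 2.* For $M\ge m/n$, condition (1) and $n\le\sqrt m$ give
$$\frac{n\log m}{M\lambda}\le\frac{Cn^2\log^3m}{k\delta}=o(1).$$
Apply Lemma 4.2 with $M=m$ and with $M=\lceil m/n\rceil$.

*Part 3.* For $W\in\mathcal B$, divide the three terms in Lemma 4.3 by $\lambda_*$. The results are at most
$$\frac{\Lambda R_0}{c_0},\qquad(\Lambda R_0)^2,\qquad\frac{Cn\log^4m}{k\delta},$$
and each is $o(1)$. The lower bound on $\|J_W^\top\xi\|$ follows because $G_0\succeq\lambda_*I$.

The failure probabilities sum to less than $1/m$. ∎

### C.2 Proof of Corollary 4.5

We use a path length argument as in [OS20]. Work on the event of Lemma 4.4, and let $\beta=1/(2np)$. Every $W\in\mathcal B$ has $\|J_W\|^2\le\|J_W\|_F^2\le1/\beta$. In particular $\beta\lambda_*\le1$.

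Suppose $W_s,W_{s+1}\in\mathcal B$, and let $\bar J$ be the average Jacobian between them. Part 3 gives $\langle e_s,\bar JJ_s^\top e_s\rangle\ge\frac79\|J_s^\top e_s\|^2$. Hence
$$\|e_{s+1}\|^2\le\|e_s\|^2-\tfrac\beta2\|J_s^\top e_s\|^2\le(1-0.4\beta\lambda_*)\|e_s\|^2,$$
which is the claimed rate. It also follows that
$$\|e_s\|-\|e_{s+1}\|\ge0.2\,\beta\max\big\{\sqrt{\lambda_*}\,\|J_s^\top e_s\|,\ \lambda_*\|e_s\|\big\}.$$

Now suppose $W_0,\dots,W_t\in\mathcal B$. Telescoping the last inequality shows that $W_t$ uses at most $5/6$ of each radius of $\mathcal B$. The next step has Frobenius norm at most $E_0/\sqrt{\lambda_*}$, and it moves each neuron by at most $\sqrt{n/m}\,E_0/\lambda_*$. So $W_{t+1}\in\mathcal B$. ∎

## D More Details about the Lower Bound

### D.1 Proof of Lemma 6.2

We begin with a standard estimate. Let $A$ be supported in $[-1,1]^D$, with derivatives of each order bounded independently of $m$, and let $\beta\in\mathbb R^D$. Sum by parts $l$ times in the coordinate where $\beta$ is farthest from $2\pi\mathbb Z$. This gives
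$$\Big\|\sum_{j\in\mathbb Z^D}A(j/N)e^{\mathrm i\langle\beta,j\rangle}\Big\|\le C_lN^D\big(N\,\mathrm{dist}(\beta,2\pi\mathbb Z^D)\big)^{-l}.$$
The number $N^{1/D}$ grows like a fixed power of $m$. So for a large constant $l$, the sum is at most $m^{-100}$ whenever the distance is at least $N^{1/D-1}$.

*Part 1.* Take $A(s)=\chi(s)x(hNs)$ and $\beta=\pi\mathbf e$.

*Part 2.* Let $L=T/h$ and $|t|<2L$. Define
$$\vartheta(s)=\langle w',x(hNs)-x_0\rangle-hN\langle\omega,s\rangle .$$
Since $x(\theta)=(1,\theta)+O(\|\theta\|^2)$ is smooth, each derivative of $\vartheta$ on $[-1,1]^D$ is $O(h^2N^2\log m+\|w'-w\|hN)$. So each derivative of $t\vartheta$ is $O(m^{4\eta}\delta N^2\log m)=o(1)$.

Apply the estimate with $A(s)=\chi(s)x(hNs)e^{\mathrm it\vartheta(s)}$ and $\beta=th\omega+\pi\mathbf e$. The distance condition holds for both signs of $t$, because $|t|h<S(\omega)$ and $-\pi\mathbf e\equiv\pi\mathbf e$ modulo $2\pi\mathbb Z^D$. We obtain
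$$\Big\|\sum_ju_jx_je^{\mathrm it\langle w',x_j\rangle}\Big\|\le m^{-100}.$$
Now substitute into $F_u^{<L}(w')$ the formula
$$\sigma^{<L}(z)=\frac12+\frac1{2\pi}\int_{-2L}^{2L}\hat\psi(t/L)\,\frac{\sin t(z-b)}t\,dt .$$
Part 1 handles the constant term. The range $|t|\le m^{-60}$ contributes $O(nm^{-60}\log m)$. The remaining range contributes $O(m^{-100}\log m)$.

*Part 3.* Put $\varepsilon=N^{1/D-1}$ and suppose $\|\omega\|\le\log m$. Then $S(\omega)\ge2/\log m$. If $S(\omega)\le s_0$, then some positive multiple $s\le s_0+\varepsilon/\log m$ of $\varepsilon/\log m$ satisfies $\mathrm{dist}(s\omega+\pi\mathbf e,2\pi\mathbb Z^D)\le2\varepsilon$.

The density of $s\omega$ modulo $2\pi\mathbb Z^D$ is a periodized Gaussian. At distance at least $1$ from the lattice, it is bounded by a constant uniformly in $s>0$. So each fixed $s$ has probability $O(\varepsilon^D)=O(N/n)$. For $s_0\ge2/\log m$ there are $O(s_0N\log m)$ choices of $s$, which gives
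$$\Pr[S(\omega)\le s_0,\ \|\omega\|\le\log m]\le Cs_0N^2\log m/n .$$
Sum over the $O(\log m)$ dyadic ranges of $S(\omega)$. ∎

### D.2 Proof of Lemma 6.3

For two standard normals with correlation $\rho$, the derivative in $\rho$ of the probability that both exceed $b$ is $e^{-b^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$ [Pla54]. Let $\Delta=\|x_i-x_j\|$. Integrate from $\langle x_i,x_j\rangle$ to $1$, and substitute $\rho=1-\Delta^2v^2/2$. This gives
$$K_{ij}=p\langle x_i,x_j\rangle-\frac q{\sqrt{2\pi}}\,\Delta\,H(\Delta^2),$$
where
$$H(z)=\Big(1-\frac z2\Big)\int_0^1\exp\Big(-\frac{b^2zv^2}{2(4-zv^2)}\Big)\frac{dv}{\sqrt{1-zv^2/4}} .$$
We have $H(0)=1$, and the $l$-th derivative of $H$ on $[0,1]$ is $O((1+b)^{2l})$. By (3) and Lemma 6.2(1),
$$(Ku)_i=-\frac{qh}{\sqrt{2\pi}}\,(-1)^{i_1}\sum_{j\in\mathbb Z^D}(-1)^{j_1}\|j\|\,A_i\Big(\frac{i+j}N\Big)+O(m^{-100}),$$
where
$$A_i(s)=\chi(s)\,\frac{H(\|x_i-x(hNs)\|^2)}{\sqrt{\ell(hi)\,\ell(hNs)}}.$$
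Since $(1+b)hN=o(1)$, the difference $A_i-\chi$ tends to zero together with each of its derivatives, uniformly in $i$.

Let $\partial g(j)=\frac12(g(j)-g(j+\mathbf e))$. For summable $g$, replacing $g$ by $\partial g$ leaves $\sum_j(-1)^{j_1}g(j)$ unchanged. Apply this $D+2$ times to $g(j)=\|j\|A_i((i+j)/N)$.

On the support of $g$ we have $\|j\|=O(N)$. The product rule therefore gives $|\partial^{D+2}g(j)|\le C(1+\|j\|)^{-D-1}$, which is summable. For each fixed $j$,
$$\partial^{D+2}g(j)=\chi(i/N)\,\partial^{D+2}\|j\|+o(1),$$
uniformly in $i$. By dominated convergence,
$$(Ku)_i=-\frac{qh}{\sqrt{2\pi}}\big(\Gamma u_i+o(1)\big),\qquad\Gamma:=\sum_j(-1)^{j_1}\partial^{D+2}\|j\| .$$

It remains to show that $\Gamma<0$. Insert the identity $\|j\|=\sqrt{2/\pi}\int_0^\infty(1-e^{-t^2\|j\|^2/2})\,t^{-2}\,dt$. Since $\sum_j|\partial^{D+2}e^{-t^2\|j\|^2/2}|=O(\min\{t^2,1\})$, we may exchange the sum and the integral. Undoing the differences gives
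$$\Gamma=-\sqrt{\frac2\pi}\int_0^\infty\sum_j(-1)^{j_1}e^{-t^2\|j\|^2/2}\,\frac{dt}{t^2}.$$
The inner sum is positive by Poisson summation. Take $c_D=-\Gamma/\sqrt{2\pi}$. ∎

### D.3 Proof of Lemma 6.4

Lemma 4.2 gives $\lambda_1\lessapprox\lambda$. Together with (2), it also gives
$$\|K^{-1/2}G_0K^{-1/2}-I\|^2\lessapprox m^{-2\eta}.$$
In particular $K/2\preceq G_0\preceq2K$.

Let $z\in\mathbb R^n$ have entries $z_j=\langle x_0,x_j\rangle$, and write $f_0=f(W_0,x_0)\,z+\tilde f$. A neuron contributes to $\tilde f_j$ only if it fires on $x_0$ or $x_j$, and it then contributes $O(\|w_r(0)\|Nh/\sqrt m)$. Take second moments, using the independent signs $a_r$, and apply Markov's inequality. This gives
$$f(W_0,x_0)^2\lessapprox p,\qquad\|\tilde f\|^2\lessapprox npN^2\delta^2 .\tag{8}$$
Hence $\|f_0\|^2\lessapprox np$. With Lemma 6.2(1) and $p\lessapprox Y^2$, it also follows that $\langle u,f_0\rangle=o(Yn)$ and $\|e_0\|^2\lessapprox Y^2n$.

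The vector with blocks $a_r\kappa F_u(w_r(0))$ is $\frac Y{2\lambda_1}J_0^\top u$. So the error $\epsilon=(\epsilon_r)_r$ equals $J_0^\top G_0^{-1}d$, where
$$d=\frac Y{2\lambda_1}(K-G_0)u-f(W_0,x_0)\,z-\tilde f-(G_0g_0-e_0).$$
Thus $\|\epsilon\|^2=\|d\|_{G_0^{-1}}^2\le2\|d\|_{K^{-1}}^2$. We bound the squared $K^{-1}$-norm of each of the four terms.

1. The first is $\lessapprox m^{-2\eta}Y^2\lambda_1^{-2}\,u^\top Ku=O(\mathcal E)$.
2. A neuron fires on every input with probability at least $\Pr[w^0\ge b+\varrho]-\Pr[\|w\|>\log m]\ge p/2$, where $\varrho=\sqrt D\,Nh\log m$. So $K\succeq\frac p2zz^\top$ and $\|z\|_{K^{-1}}^2\le2/p$. By (8), the second is $\lessapprox1$. Also $1\lessapprox\mathcal E$, because $m^{-2\eta}n/\delta\lessapprox\mathcal E$.
3. By (8), the third is $\lessapprox npN^2\delta^2/\lambda\lessapprox\mathcal E$.
4. By Definition 2.3, the fourth is at most $\|e_0\|^2/(n\lambda)\lessapprox Y^2/\lambda_1\lessapprox\mathcal E$. ∎
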